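# An approximation scheme for capacitated max k-cut on graphs of bounded mim-width

Claude

*Autonomous unpublished manuscript*

**Abstract** In the capacitated max $k$-cut problem, the vertices of a graph are divided among $k$ subsets of limited sizes so as to cut as much edge weight as possible. We give a randomized polynomial-time approximation scheme for graphs that come with a decomposition of bounded mim-width, provided that the edge weights lie within a constant factor of each other. The number of subsets and their capacities are arbitrary. The result covers interval graphs and graphs of bounded rank-width, for which schemes for max cut are known, and permutation graphs, for which to our knowledge none was. It follows from an additive scheme for all binary constraint satisfaction problems over a fixed alphabet on such graphs. For container stowage, we obtain a scheme when the number of loading phases is bounded, and show that maximizing the cut is APX-hard when it is not.

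## 1 Introduction

Suppose that the vertices of a weighted graph are to be placed in $k$ subsets, and that subset $i$ has room for $s_i$ vertices. The capacitated max $k$-cut problem asks for a placement that maximizes the weight of the edges joining different subsets. Gaur, Krishnamurti and Kohli [14] sought a guarantee that is independent of the capacities and approaches one as $k$ grows. They showed that if their local search stops, it cuts a fraction $1-1/k$ of the total weight. With unequal capacities it need not stop: in $K_5$ with capacities 4 and 1, every solution cuts four of the ten edges. Nor can another efficient algorithm have such a guarantee on all graphs unless P = NP. Two large capacities and $k-2$ zero capacities give max cut, which is NP-hard to approximate beyond $16/17$ [16].

We show that a ratio arbitrarily close to one is attainable, for every $k$ and all capacities, on a broad family of graphs. These are the graphs of bounded *maximum induced matching width*, or mim-width [22]. Given a decomposition of constant mim-width, and edge weights within a constant factor of each other, our algorithm runs in polynomial time for each fixed $\epsilon>0$. It respects every capacity and obtains at least $1-\epsilon$ of the optimal value in expectation. Suitable decompositions can be found in polynomial time for interval, circular-arc, permutation, trapezoid and convex bipartite graphs [6], and for graphs of bounded rank-width [20]. The underlying result allows a different constraint on every edge, and has additive error $\epsilon$ times the number of edges.

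The algorithm splits the vertex set recursively. At each split, each half receives a message of $O(\log n)$ bits that describes the effect of the other half on it. A set deep in the recursion inherits $O(\log n)$ messages. Storing all of them takes quasi-polynomially many states, and rounding their sum at every level lets the errors accumulate. We instead let each vertex see a reweighted random sample of its messages, drawn after they have been chosen. Bounded mim-width implies that $O(\log n)$ bits then serve a whole set of vertices. We never check that a message is truthful. One message at each split is chosen by a maximizer and the other by a minimizer, and this makes checking unnecessary.

**Related problems.** On general graphs, Ageev and Sviridenko [2] obtain the ratio $1/2$ for arbitrary given sizes, and Makarychev, Pittu and Vakilian [19] obtain $0.858-\epsilon$ for $k=2$. Without capacities, max cut has the $0.878$-approximation of Goemans and Williamson [15]. Approximation schemes are known for dense graphs [4, 13] and for graphs of bounded clique-width [17]. Romero, Wrochna and Živný [21] give a common explanation for the schemes on dense and on planar graphs.

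Bounded mim-width permits exact algorithms for problems that count neighbors only up to a constant [9]. Max cut is not of this kind. It is NP-hard on interval graphs [1] and on permutation graphs [11], both of which have mim-width one. The closest earlier results are recent. Ahmadzadeh and Alimi [3] give an efficient approximation scheme for max cut on interval graphs. DeHaan and Lee [12] give a scheme for constraint satisfaction problems on interval graphs and on graphs of bounded rank-width. Our theorem covers both classes and admits capacities. Unlike that of [3], its running time has an exponent that depends on $\epsilon$.

Several of our tools are borrowed. The covering argument in Lemma 1 is from [6], and the balancing of the decomposition is in the manner of [8]. Lemma 2 uses low-rank approximation, as is done for dense problems [13]. Our sampling probabilities are sensitivities in the sense of Langberg and Schulman [18]. The restriction to vertices of high degree in Theorem 2 adapts a kernel from [19], and the three-edge path in Theorem 4 comes from the gadget of Dahlhaus et al. [10].

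**Applications.** One of the applications in [14] is the assignment of containers to the bays of a ship. Suppose that the order of all loadings and unloadings is prescribed. Two containers conflict if the one loaded first must leave while the other is on board. The conflict graphs are the circle graphs [5]. If all loading precedes all unloading, they are the permutation graphs. We show that a voyage with $p$ loading phases has mim-width at most $p$, so that for fixed $p$ the problem has an approximation scheme for any number of bays of any capacities. With unrestricted $p$, it is APX-hard for three bays.

## 2 A max–min algorithm

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and $m$ edges. Let $N(x)$ denote the neighborhood of a vertex $x$, and $d(x)$ its degree. A *decomposition* of $G$ is a tree of maximum degree three whose leaves are the vertices of $G$. Each tree edge divides $V$ into two sides. An *induced matching* across these sides consists of vertices $x_1,\dots,x_t$ on one side and $y_1,\dots,y_t$ on the other, with $x_iy_j\in E$ if and only if $i=j$. The decomposition has *mim-width* at most $\mu$ if $t\le\mu$ for every such matching. We assume that one is given, with $\mu\ge1$.

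We solve the following *labeling problem*. There are $q$ labels. Each edge $xy$ has payoffs $\phi_{xy}(a,b)=\phi_{yx}(b,a)\in[0,1]$, and each vertex $x$ has unrestricted payoffs $\psi_x(a)$. All payoffs are rational. A size vector $\nu^0$, with sum $n$, prescribes how many vertices receive each label. The objective is to find a labeling $\sigma$ with these sizes that maximizes

$$\operatorname{val}(\sigma)=\sum_{x\in V}\psi_x(\sigma(x))+\sum_{xy\in E}\phi_{xy}(\sigma(x),\sigma(y)).$$

Fix $0<\epsilon\le1$, and let

$$\delta=\epsilon/12,\qquad K=q/\delta^2,\qquad L=\lceil\log_2n\rceil .$$

**Blocks.** We arrange subsets of $V$, called blocks, in a binary tree of depth $h=O(\log n)$. The root is $V$, the leaves are the singletons, and each internal block is the disjoint union of its two children. Lemma 1 provides such a tree with the following property.

> (P1) Every subset $S$ of a block $B$ contains at most $4\mu$ vertices that together have the same neighbors outside $B$ as $S$.

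From now on the letter $B$ denotes a block other than the root, and $B'$ denotes its sibling. For $x\in B$, let $d_B(x)=|N(x)\cap B'|$. For an internal block $A$, we call the children $P$ and $Q$, and let $e_A$ be the number of edges between them. Then

$$\sum_{B\ni x}d_B(x)=d(x),\qquad \sum_Ae_A=m. \tag{1}$$

The *classes* of $B$ are the non-empty sets $\{x\in B:2^r\le d_B(x)<2^{r+1}\}$, for $r=0,\dots,L-1$.

**Messages.** A message for a set $X$ is a real function $f(x,a)$ of a vertex $x\in X$ and a label $a$. A *fractional labeling* $z$ of $X$ gives each vertex a probability vector $z(x,\cdot)$ on the labels. An ordinary labeling is a special case, and $\sigma_X$ denotes the restriction of $\sigma$ to $X$. Let

$$\langle f,z\rangle=\sum_{x,a}f(x,a)z(x,a),\qquad \|f\|=\sum_x\max_a|f(x,a)|,$$

so that $|\langle f,z\rangle|\le\|f\|$. A fractional labeling $z$ of $B'$ induces the following message for $B$:

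$$(M_Bz)(x,a)=\sum_{y\in N(x)\cap B'}\ \sum_b\phi_{xy}(a,b)\,z(y,b).$$

Lemma 2 provides a list of at most $J$ messages for each class $X$ of $B$, where $J$ depends only on $\mu$, $q$ and $\epsilon$. The *menu* $F_B$ consists of the messages for $B$ formed by taking one list entry for each class, with value zero where $d_B(x)=0$. Thus $|F_B|\le J^L$. The menus have the following property.

> (P2) Every $f\in F_B$ satisfies $0\le f(x,a)\le d_B(x)$. For every labeling $z$ of $B'$, some $f\in F_B$ satisfies $\|f-M_Bz\|\le\delta e_A$, where $A$ is the parent of $B$.

The messages for $P$ and $Q$ both account for the edges between them. We correct for this by subtracting

$$C_A(f_P,f_Q)=\max_z\ \big\{\langle f_Q,z\rangle-\|f_P-M_Pz\|\big\},$$

where $z$ ranges over the fractional labelings of $Q$. This is the value of a linear program.

**Sampling.** Each block $B$ has an independent random integer $\xi_B\in\{0,\dots,L\}$, with $\Pr[\xi_B\ge j]=2^{-j}$ for $0\le j\le L$. For $x\in B$ with $d_B(x)>0$, let

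$$j_B(x)=\max\left\{0,\left\lfloor\log_2\frac{d(x)}{K\,d_B(x)}\right\rfloor\right\},\qquad
\lambda_B(x)=\begin{cases}2^{j_B(x)}&\text{if }\xi_B\ge j_B(x),\\0&\text{otherwise.}\end{cases}$$

Since $j_B(x)\le L$, we have

$$\mathbb E\,\lambda_B(x)=1,\qquad \operatorname{Var}\lambda_B(x)\le\frac{d(x)}{K\,d_B(x)},\qquad \Pr[\lambda_B(x)>0]\le\frac{2K\,d_B(x)}{d(x)}. \tag{2}$$

If $d_B(x)=0$, let $\lambda_B(x)=0$.

A class $X$ of $B$ is *live* in a block $A\subseteq B$ if $\lambda_B(x)>0$ for some $x\in X\cap A$. The *load* of $A$ is

$$\Lambda_A=\sum_{B\supsetneq A}\big(\xi_B+\text{number of classes of $B$ that are live in $A$}\big).$$

We call $A$ *muted* if $\Lambda_A>T$, where $T=\lceil(h+48K\mu L)/\delta\rceil$. This event depends only on the integers drawn for the blocks strictly above $A$.

A *history* $H$ for $A$ specifies a message $f_B\in F_B$ and a value of $\xi_B$ for every $B\supseteq A$. The root has the empty history. The algorithm computes a number $U(A,H,\nu)$ for each block $A$, history $H$ and size vector $\nu$ with sum $|A|$. Lemma 4 shows that only polynomially many histories need to be distinguished.

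*Initialization.* For $A=\{x\}$, the vector $\nu$ specifies a label $a$. Set

$$U(A,H,\nu)=\psi_x(a)+\sum_{B\ni x,\ B\text{ not muted}}\lambda_B(x)f_B(x,a). \tag{3}$$

*Iterative step.* Proceed toward the root. For an internal block $A$, set

$$U(A,H,\nu)=\max_{\substack{\nu_P+\nu_Q=\nu\\ f_Q\in F_Q}}\ \min_{f_P\in F_P}\Big\{\mathbb E\,U(Q,H_Q,\nu_Q)+\mathbb E\,U(P,H_P,\nu_P)-C_A(f_P,f_Q)\Big\}. \tag{4}$$

Here $\nu_P$ and $\nu_Q$ are size vectors for $P$ and $Q$. The history $H_Q$ extends $H$ by $(f_Q,\xi_Q)$, and $H_P$ extends $H$ by $(f_P,\xi_P)$. The expectations are over $\xi_Q$ and $\xi_P$.

*Termination.* When the table is complete, visit the root with size vector $\nu^0$. A visit to a singleton assigns the specified label. A visit to an internal block has three parts.

1. Choose $\nu_P$, $\nu_Q$ and $f_Q$ to attain the maximum in (4).
2. Draw $\xi_Q$ and visit $Q$ with $H_Q$ and $\nu_Q$. This produces a labeling $\sigma_Q$.
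3. Choose $f_P\in F_P$ with $\|f_P-M_P\sigma_Q\|\le\delta e_A$. Then draw $\xi_P$ and visit $P$ with $H_P$ and $\nu_P$.

Return the resulting labeling. It always has the prescribed sizes.

## 3 Worst-case analysis

We first analyze the labeling problem and then return to capacitated max $k$-cut.

**Theorem 1** *Given a decomposition of mim-width at most $\mu$, the max–min algorithm returns a labeling with the prescribed sizes whose expected value is at least $\mathrm{OPT}-\epsilon m$, where $\mathrm{OPT}$ is the optimal value for these sizes. Up to a polynomial in the input length, its running time is*

$$n^{O(\mu^2q^3\epsilon^{-5}\log(2\mu q/\epsilon))}.$$

Lemmas 1 and 2 construct the blocks and menus. Lemmas 3 and 4 bound the size of the table, and Lemmas 5 and 6 bound the error.

**Lemma 1** *A tree of blocks with depth $O(\log n)$ and property* (P1) *can be constructed in polynomial time.*

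*Proof* Suppress the nodes of degree two in the decomposition, leaving at most $2n$ nodes. We split this tree recursively into connected pieces by deleting edges, until each piece is a single node. A boundary edge of a piece is a tree edge with exactly one end in it.

If a piece has at most three boundary edges, delete an edge that leaves at most $3/4$ of its nodes on each side. Such an edge exists because the degrees are at most three. Each new piece has at most four boundary edges.

If a piece has four boundary edges, the subtree spanning them has two branching nodes, both in the piece. Delete an edge between these nodes. Each new piece then has three boundary edges.

The size falls by a factor $3/4$ at least once in every two steps, so the depth is $O(\log n)$. The blocks are the distinct non-empty sets of vertices of $G$ held by the pieces.

Let $S\subseteq B$. Each vertex outside $B$ lies beyond one of at most four boundary edges. For each of these edges, take a minimal subset of $S$ that has the same neighbors beyond the edge as $S$. Every member of this subset has a neighbor there that no other member has. These pairs form an induced matching, so the subset has at most $\mu$ members. The union of the subsets gives (P1). □

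**Lemma 2** *Let $t=\lceil72\mu q^2/\delta^2\rceil$ and $J=(2t+1)^t$. Lists of at most $J$ messages per class, whose menus satisfy* (P2), *can be constructed in time polynomial in $J$ and the input length.*

*Proof* Let $X$ be the class of $B$ with index $r$. Let $Y=N(X)\cap B'$ and $e=\sum_{x\in X}d_B(x)$. Property (P1) gives $|Y|\le4\mu\,2^{r+1}$. Since $e\ge2^r|X|$,

$$|X||Y|\le8\mu e. \tag{5}$$

The restriction of $M_B$ to $X$ is a matrix $M$ with $q|X|$ rows and $q|Y|$ columns. Its squared Frobenius norm is at most $q^2e$. A labeling $z$ of $Y$ has Euclidean norm $\sqrt{|Y|}$. Hence

$$\|Mz\|_2\le R,\qquad\text{where } R=q\sqrt{e|Y|}.$$

Let $\eta=\delta/(3q\sqrt{8\mu})$, so that $t\ge\eta^{-2}$. Every singular value of $M$ after the first $t$ is at most $q\sqrt{e/t}$. Therefore $Mz$ lies within Euclidean distance $\eta R$ of the span of the first $t$ left singular vectors (or of all of them, if there are fewer).

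List the points of this span whose coordinates lie in $[-R,R]$ and are multiples of $\eta R/\sqrt t$. There are at most $(2t+1)^t$ of them, and one lies within $2\eta R$ of $Mz$. We allow a further $\eta R$ for carrying out the computation with polynomially many bits. By the Cauchy–Schwarz inequality and (5), some listed point $f$ satisfies

$$\|f-Mz\|\le\sqrt{|X|}\,\|f-Mz\|_2\le3\eta R\sqrt{|X|}\le\delta e.$$

Replace each entry $f(x,a)$ by the nearest number in $[0,d_B(x)]$. This cannot increase the error, because $(Mz)(x,a)$ lies in that interval. Summing over the classes gives (P2). □

**Lemma 3** *Each block is muted with probability at most $\delta$.*

*Proof* Fix a block $A$. Consider the pairs $(B,X)$ in which $B\supsetneq A$ and $X$ is a class of $B$ that meets $A$. For each pair, select a vertex $x_{B,X}\in X\cap A$ with the smallest value of $j_B$. The class is live in $A$ exactly when $\lambda_B(x_{B,X})>0$. By (2), the expected number of live classes is at most

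$$2K\sum_{(B,X)}\frac{d_B(x_{B,X})}{d(x_{B,X})}. \tag{6}$$

Fix $i\in\{0,\dots,L-1\}$, and retain only the pairs with $2^i\le d(x_{B,X})<2^{i+1}$. Let $Y$ be the set of neighbors outside $A$ of their selected vertices. By (P1), $|Y|\le4\mu\,2^{i+1}$.

For a fixed $B$, the retained numbers $d_B(x_{B,X})$ lie in different ranges $[2^r,2^{r+1})$. Their sum is therefore at most three times the largest of them, and so at most $3|Y\cap B'|$. The siblings $B'$ of the blocks above $A$ are disjoint. Thus the retained pairs contribute at most

$$\frac{3|Y|}{2^i}\le24\mu$$

to the sum in (6).

Summing over $i$, and using $\mathbb E\,\xi_B\le1$, gives

$$\mathbb E\,\Lambda_A\le h+48K\mu L\le\delta T.$$

The lemma follows from Markov's inequality. □

**Lemma 4** *The number $U(A,H,\nu)$ depends on $H$ only through a summary that takes at most $2^{T+L+h+1}J^{T+L}$ values. Equations* (3) *and* (4) *can be evaluated on summaries.*

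*Proof* The summary has two parts.

(a) The integers $\xi_B$, $B\supseteq A$, are listed from the top down. If their running sum exceeds $T$, the list ends with the first entry at which it does.

(b) For every block $B\supseteq A$ that is not muted, and every class of $B$ that is live in $A$, we record the list entry that $f_B$ uses on that class.

If the running sum in (a) exceeds $T$ at some block, all blocks strictly below it are muted. Hence (a) determines which blocks $B\supseteq A$ are muted, and it contains $\xi_B$ for all those that are not. In particular, it determines which classes occur in (b).

Every non-zero term of (3) can be read from the summary. A class of a block $B\supseteq A$ that is live in a child of $A$ is also live in $A$. So the summary for a child is determined by the summary for $A$ and the child's own pair $(f,\xi)$. By induction from the leaves, (4) depends only on summaries.

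Part (a) has at most $h$ entries, with sum at most $T+L$. Writing them in unary shows that it takes at most $2^{T+L+h+1}$ values.

For part (b), let $B$ be the lowest block containing $A$ that is not muted; if there is none, (b) is empty. The classes of higher blocks that are live in $A$ are also live in $B$, so there are at most $\Lambda_B\le T$ of them. The block $B$ itself has at most $L$ classes. Given (a), part (b) therefore takes at most $J^{T+L}$ values. □

For an internal block $A$ and a labeling $\sigma$, the payoff of the edges between $P$ and $Q$ is

$$\Phi_A=\langle M_P\sigma_Q,\sigma_P\rangle=\langle M_Q\sigma_P,\sigma_Q\rangle .$$

The algorithm replaces it by

$$\Gamma_A=\langle f_P,\sigma_P\rangle+\langle f_Q,\sigma_Q\rangle-C_A(f_P,f_Q).$$

An accurate message on either side bounds this quantity in one direction, whatever the other message is.

**Lemma 5** (i) *If $\|f_Q-M_Q\sigma_P\|\le\delta e_A$, then $\Gamma_A\ge\Phi_A-2\delta e_A$ for every $f_P$.*

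(ii) *If $\|f_P-M_P\sigma_Q\|\le\delta e_A$, then $\Gamma_A\le\Phi_A+2\delta e_A$ for every $f_Q$.*

*Proof* In case (i), every fractional labeling $z$ of $Q$ satisfies

$$\langle f_Q,z\rangle-\delta e_A\le\langle M_Q\sigma_P,z\rangle=\langle M_Pz,\sigma_P\rangle\le\langle f_P,\sigma_P\rangle+\|f_P-M_Pz\|.$$

Thus $C_A\le\langle f_P,\sigma_P\rangle+\delta e_A$. Since also $\langle f_Q,\sigma_Q\rangle\ge\Phi_A-\delta e_A$, we obtain (i).

In case (ii), the choice $z=\sigma_Q$ gives $C_A\ge\langle f_Q,\sigma_Q\rangle-\delta e_A$. Since also $\langle f_P,\sigma_P\rangle\le\Phi_A+\delta e_A$, we obtain (ii). □

A *play* visits the blocks in the order of the termination step, but may choose the size vectors and menu entries by any rule that depends only on earlier events. In particular, $f_B$ is always chosen before $\xi_B$ is drawn.

The *score* $S$ of a play is the sum of the values (3) at the singletons, less the sum of the corrections $C_A$ at the internal blocks. If $\sigma$ is the labeling produced, the *unsampled score* is

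$$S^0=\sum_x\Big(\psi_x(\sigma(x))+\sum_{B\ni x}f_B(x,\sigma(x))\Big)-\sum_AC_A=\sum_x\psi_x(\sigma(x))+\sum_A\Gamma_A.$$

**Lemma 6** *For every rule of play, $\mathbb E\,|S-S^0|\le4\delta m$.*

*Proof* Fix a vertex $x$. Only blocks with $d_B(x)>0$ contribute to the sums below. For each label $a$, let

$$Z(a)=\sum_{B\ni x}(\lambda_B(x)-1)f_B(x,a).$$

Whichever label $x$ receives, its contribution to $S-S^0$ has absolute value at most

$$\max_a|Z(a)|+\sum_{B\ni x,\ B\text{ muted}}\lambda_B(x)d_B(x). \tag{7}$$

The integer $\xi_B$ is independent of everything that precedes it, including $f_B$. The terms of $Z(a)$, taken from the top down, are therefore martingale differences. By (P2), (2) and (1),

$$\mathbb E\,Z(a)^2\le\sum_{B\ni x}\frac{d(x)}{K\,d_B(x)}\,d_B(x)^2=\frac{d(x)^2}{K}.$$

It follows that

$$\mathbb E\max_a|Z(a)|\le\Big(\sum_a\mathbb E\,Z(a)^2\Big)^{1/2}\le\delta\,d(x).$$

Whether $B$ is muted is independent of $\xi_B$. By Lemma 3 and (2), the second term of (7) also has expectation at most $\delta\,d(x)$. Summing over $x$ gives $4\delta m$. □

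*Proof of Theorem 1* Let $U^0=U(V,\emptyset,\nu^0)$. We compare two plays.

The first follows an optimal labeling $\sigma^*$. At each internal block it takes $\nu_P$ and $\nu_Q$ from $\sigma^*$, and chooses $f_Q$ within $\delta e_A$ of $M_Q\sigma^*_P$. It then chooses $f_P$ to attain the minimum in (4). Its choice of $(\nu_P,\nu_Q,f_Q)$ is one of those over which (4) maximizes. So, by induction from the leaves, the expected score collected during a visit, given the past, is at most the table entry for that visit. Hence $\mathbb E\,S\le U^0$. This play produces $\sigma^*$, and Lemma 5(i) gives $S^0\ge\mathrm{OPT}-2\delta m$. By Lemma 6,

$$U^0\ge\mathrm{OPT}-6\delta m. \tag{8}$$

The second play is the algorithm itself. We claim that the expected score collected during a visit, given the past, is at least the table entry. This is clear for singletons. For an internal block, induction shows that the visit to $Q$ collects at least $\mathbb E\,U(Q,H_Q,\nu_Q)$ in expectation. This number does not involve $f_P$. Given any outcome of that visit, the visit to $P$ and the correction together contribute, in expectation, at least

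$$\min_{f_P\in F_P}\big\{\mathbb E\,U(P,H_P,\nu_P)-C_A(f_P,f_Q)\big\}.$$

The two bounds add up to $U(A,H,\nu)$, because the algorithm attains the maximum in (4). This proves the claim, and so $\mathbb E\,S\ge U^0$. For the labeling $\sigma$ returned, Lemma 5(ii) gives $S^0\le\operatorname{val}(\sigma)+2\delta m$. By Lemma 6 and (8),

$$\mathbb E\operatorname{val}(\sigma)\ge U^0-6\delta m\ge\mathrm{OPT}-\epsilon m.$$

There are fewer than $2n$ blocks and at most $(n+1)^q$ size vectors. Each evaluation of (4) examines at most $(n+1)^qJ^{2L}$ choices. Finally,

$$T=O(\mu q\epsilon^{-3}\log n),\qquad \log J=O\big(\mu q^2\epsilon^{-2}\log(2\mu q/\epsilon)\big).$$

The running time now follows from Lemma 4. □

Suppose that every edge carries a satisfiable constraint and no sizes are prescribed. A random labeling then satisfies at least $m/q^2$ constraints in expectation. Running the algorithm for all size vectors therefore gives a multiplicative scheme for fixed $q$ and $\mu$.

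Capacitated max $k$-cut needs two more steps, because $k$ is unbounded and the optimal value can be far smaller than $m$.

**Theorem 2** *Consider an instance of capacitated max $k$-cut with any $k$, any integer capacities of sum at least $n$, and edge weights in $[1,\rho]$. Given a decomposition of mim-width at most $\mu$, a randomized algorithm finds a feasible partition whose expected value is at least $1-\epsilon$ of the optimal value. Up to a polynomial in the input length, it runs in time $n^{\operatorname{poly}(\mu,\rho,1/\epsilon)}$.*

*Proof* Let $q=\lceil4/\epsilon\rceil$. Assign each of the $k$ subsets to one of $q$ groups, independently and uniformly. Give each group the total capacity of its members, and let $\mathrm{OPT}'$ be the optimal value of the resulting problem with $q$ subsets. An edge cut by the original optimal solution joins different groups with probability $1-1/q$. Hence

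$$\mathbb E\,\mathrm{OPT}'\ge(1-1/q)\,\mathrm{OPT}. \tag{9}$$

Conversely, any feasible partition into groups can be refined to a feasible partition into the $k$ subsets without loss of value.

Let $s_1\ge\dots\ge s_q$ now denote the capacities of the groups, and let $r=s_2+\dots+s_q$. The case $r=0$ is trivial. Otherwise, let $D$ consist of the $\min\{n,(q+1)r\}$ vertices of largest weighted degree. We write $w(X,Y)$ for the weight between disjoint sets, $w(X)$ for the weight inside $X$, and $\operatorname{vol}(X)$ for the sum of the weighted degrees in $X$.

We first show that some feasible partition of value at least $(1-2/q)\mathrm{OPT}'$ puts all of $V\setminus D$ in group 1. We may assume that $|D|=(q+1)r$. In an optimal partition, let $R$ be the set of vertices outside group 1, so that $|R|\le r$. Let $R_0=R\cap D$. Move $R\setminus D$ into group 1, and let $W_0$ be the weight then cut. Fill the vacated places with a uniformly random set $Z\subseteq D\setminus R$ of size $|R\setminus D|$. This restores the original sizes.

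By the choice of $D$,

$$\mathrm{OPT}'\le W_0+\operatorname{vol}(R\setminus D)\le W_0+\operatorname{vol}(Z).$$

The new partition has value at least

$$W_0+\operatorname{vol}(Z)-2w(R_0,Z)-2w(Z).$$

Since $|D\setminus R|\ge qr$, each vertex belongs to $Z$ with probability at most $1/q$, even given that another specified vertex does. Therefore

$$\mathbb E\,w(R_0,Z)\le W_0/q,\qquad 2\,\mathbb E\,w(Z)\le\mathbb E\operatorname{vol}(Z)/q.$$

So the expected value of the new partition is at least $(1-2/q)\mathrm{OPT}'$.

Next we show that

$$w(D)\le(q+1)\,\mathrm{OPT}'. \tag{10}$$

There is a feasible partition in which no group holds more than a fraction $q/(q+1)$ of $D$:

- If $D\ne V$, fill groups $2,\dots,q$ with $r$ vertices of $D$.
- If $D=V$ and $s_1\le n/2$, any feasible partition will do.
- If $D=V$ and $s_1>n/2$, put exactly $\min\{r,\lfloor n/2\rfloor\}$ vertices outside group 1. This number is at least $n/(q+1)$.

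Permuting the vertices of $D$ at random then cuts each edge inside $D$ with probability at least $1/(q+1)$. This proves (10).

Now fix $V\setminus D$ in group 1. The induced graph $G[D]$ inherits a decomposition of mim-width at most $\mu$. On this graph let

$$\phi_{xy}(a,b)=\frac{w(x,y)}{\rho}\,\mathbf 1[a\ne b],\qquad \psi_x(a)=\frac{w(\{x\},V\setminus D)}{\rho}\,\mathbf 1[a\ne1].$$

Apply Theorem 1 with accuracy $1/(\rho q(q+1))$ to every size vector allowed by the remaining capacities, and keep the best result.

The graph $G[D]$ has at most $w(D)$ edges. By (10), the expected loss in the original units is at most $\mathrm{OPT}'/q$. We thus obtain expected value at least $(1-3/q)\mathrm{OPT}'$. Together with (9), this gives at least $(1-4/q)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. □

## 4 Container stowage

Let container $x$ be loaded at time $l(x)$ and unloaded at time $u(x)$, all times being distinct. Containers $x$ and $y$ conflict if $l(x)<l(y)<u(x)<u(y)$. The *stowage problem* is capacitated max $k$-cut on the conflict graph, with unit weights. A *loading phase* is a maximal run of loadings with no unloading between them.

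**Theorem 3** *For every fixed $p$, the stowage problem with at most $p$ loading phases has a randomized polynomial-time approximation scheme, for any number of bays and any capacities.*

*Proof* Attach the containers to a path in the order of loading. Each tree edge separates either one container or an initial segment of the order from the rest. A single container admits an induced matching of size at most one.

Consider an induced matching $x_1y_1,\dots,x_ty_t$ across an initial segment. Let the $x_i$ lie in the segment, with $u(x_1)<\dots<u(x_t)$. The interval $(l(y_i),u(y_i))$ contains $u(x_i)$ and no other $u(x_j)$. Hence

$$l(y_1)<u(x_1)<l(y_2)<u(x_2)<\dots<l(y_t).$$

The containers $y_i$ are thus loaded in different phases, and $t\le p$. Apply Theorem 2. □

**Theorem 4** *There is a constant $\gamma>0$ such that, when the number of loading phases is unrestricted, it is NP-hard to approximate the stowage problem within $1-\gamma$. This holds for three bays, each large enough for all the containers.*

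*Proof* For some constant $\beta>0$, it is NP-hard to estimate the maximum cut $c^*$ of a cubic graph with $m_0$ edges to within $\beta m_0$ [7].

We first pass to a labeling problem on an auxiliary graph. For each edge of the cubic graph, and each of its two orientations $(x,y)$, create a path $x,a,b,y$ with two new nodes. Delete the original edges. Forbid label 3 at the original nodes, label 2 at the nodes $a$, and label 1 at the nodes $b$. A labeling by $\{1,2,3\}$ costs 1 for each edge with differently labeled ends, and 6 for each node with its forbidden label.

All degrees are at most six, so some optimal labeling uses no forbidden label. Given the labels of $x$ and $y$, the least cost of the path $x,a,b,y$ is 1 if they are $(1,2)$, and 2 otherwise. The minimum cost is therefore $4m_0-c^*$.

We now construct the containers, viewed as intervals of time. Let $M=Cm_0$, where $C>16$ is an integer constant. Take disjoint windows of time: one for each auxiliary node, one for each auxiliary edge, and one reference window.

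The reference window holds three families $T_1,T_2,T_3$, each of $M$ nested intervals. Their endpoints occur in six runs: the left ends of $T_1,T_2,T_3$, followed by the right ends of $T_1,T_2,T_3$. These intervals form a complete tripartite conflict graph. Between the runs are gaps covered by exactly the families with indices $\{1\}$, $\{1,2\}$, $\{2,3\}$ and $\{3\}$.

A *wire* is an interval whose ends lie in different windows. Join the window of each node by one wire to the window of each incident edge. Also join it to the reference window as follows:

- If its forbidden label is $i\in\{1,3\}$, use six wires that end in gap $\{i\}$.
- If its forbidden label is 2, use six wires that end in gap $\{1,2\}$ and six that end in gap $\{2,3\}$.

Each node has at most 14 wires.

Finally, surround the wire ends in each edge window by $M$ pairs of intervals, and those in each node window by $14M$ pairs. The two intervals of a pair conflict with each other, and each pair lies inside both intervals of the next pair. Thus a pair conflicts with the wires that end in its window and with nothing else.

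Ignore for the moment the $O(m_0^2)$ conflicts between wires, and minimize the number of uncut edges. A pair can be labeled at no cost if its wires all have the same label. Otherwise it costs at least 1, and in an edge window it can be labeled at cost exactly 1.

Suppose that each $T_i$ has label $i$ and that the wires of each node share a label. This defines a labeling of the auxiliary graph. The least number of uncut edges is $M$ times its cost, plus $6M$ for each of the $2m_0$ nodes whose forbidden label is 2. The minimum over such labelings is

$$M(16m_0-c^*)<M^2. \tag{11}$$

No other labeling does better. The members of $T_i$ are non-adjacent and have identical neighbors, so we may assume that they share a label. Two families with the same label would cost $M^2$, so we may take the label of $T_i$ to be $i$. If the wires of a node disagree, its window costs at least $14M$. Giving them a common label removes this cost, and adds at most $M$ at the other end of each wire. Thus (11) is the minimum.

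The conflict graph has $O(C^2m_0^2)$ edges. Restoring the conflicts between wires, we see that a $(1-\gamma)$-approximation determines $c^*$ to within

$$\frac{O(m_0^2)+O(\gamma C^2m_0^2)}{M}=O(1/C+\gamma C)\,m_0,$$

with absolute implied constants. This is less than $\beta m_0$ if we first choose $C$ large and then $\gamma$ small. □

Some restriction on the weights in Theorem 2 is also necessary unless every problem in NP has an efficient randomized algorithm. A complete graph has mim-width one, and with unrestricted weights it can encode any instance of max cut. We do not know whether the exponent of $n$ can be made independent of $\epsilon$, or whether the scheme can do without a given decomposition.
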